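\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\numberwithin{equation}{section}

\DeclareMathOperator\diag{diag}
\DeclareMathOperator\tr{tr}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{dfn}{Definition}[section]
\newtheorem{example}{Example}[section]

\begin{document}
\title{Sharp Branch Length Thresholds for Labelling Hidden States in Continuous-Time Phylogenetic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

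\begin{abstract}
To reconstruct an ancestral sequence we must know which hidden state stands for which nucleotide. Non-stationary Markov models determine the states at internal nodes only up to a permutation, which existing identifiability theorems remove by assumption. We ask how long a branch can be before evolution in continuous time ceases to remove it. We prove that two row orders of a stochastic matrix can both arise from continuous-time Markov chains, with rates that may vary in time, only if its determinant is at most $\varphi^{-5}$, where $\varphi$ is the golden ratio. The bound is attained for every number of states greater than two. Under strand symmetry the sharp bound is $4/729$, and it is $e^{-2\pi}$ if the rates are also constant along the branch. For nucleotides these are branch lengths of about $0.60$, $1.30$, and $1.57$ substitutions per site. We show that the branch lengths of a tree guarantee identifiability exactly when every internal node is joined to a tip by branches shorter than the threshold, and that a greedy procedure then recovers the labels consistently.
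\end{abstract}

\section{Introduction}

Non-stationary substitution models are used to study changes in base composition, to measure genetic distance, and to root phylogenies \citep{squartini2008,kaehler2015,kaehler2017}. Their flexibility has a cost. In the model of \citet{barry1987} the states at an internal node can be renamed, and the adjacent transition matrices permuted to match, with no effect on the likelihood. A wrong choice of names gives the wrong ancestral sequence and, in general, the wrong ancestral composition \citep{zou2011}.

\citet{chang1996} settled the names by requiring all transition matrices to lie in a set that is {\it reconstructible from rows}, meaning that no two members differ by a row permutation. His main example was the set of matrices that are {\it diagonal largest in column} (DLC). He also observed, in his Remark~2, that passing to continuous time does not in itself solve the problem. In practice the labels have been checked against DLC \citep{kaehler2015}, chosen to make traces large \citep{kedzierska2012}, or chosen by fitting a reversible rate matrix to each edge \citep{zou2012}.

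\citet{kaehler2017} proved that a non-stationary, strand-symmetric model can be recovered, with its root, from as few as two taxa. Noting that DLC fails on long branches, he weakened Chang's requirement to two assumptions. Every internal node must be joined to a tip by edges whose matrices lie in a set $\cM$ that is reconstructible from rows. Every other matrix must be {\it sympathetic} to $\cM$, meaning that no non-trivial row permutation takes it into $\cM$. The idea is that short branches supply the labels and long branches do not contradict them. What counts as short is left to the choice of $\cM$, and both assumptions are retained in his theorem on continuous-time models.

The literature on the embedding problem asks which stochastic matrices arise in continuous time, and from how many rate matrices \citep{casanellas2023,baake2024}. It contains determinant conditions under which a given transition matrix has only one rate matrix \citep{cuthbert1973,casanellas2020}. Those results take the order of the rows as known. We are not aware of a corresponding threshold for the order itself.

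We therefore ask how long a branch can be before a continuous-time model loses track of its labels, and we answer the question exactly for three classes of model. The answers for nucleotides are in the table below. There the length of a branch with transition matrix $P$ is $-\frac14\log\det P$, which is the expected number of substitutions per site if the base composition stays uniform.
\begin{center}
\begin{tabular}{llcc}
\hline
Model & Rates along a branch & Critical determinant & Critical length\\
\hline
General & varying & $\varphi^{-5}=(5\sqrt5-11)/2$ & $0.602$\\
Strand-symmetric & varying & $4/729$ & $1.301$\\
Strand-symmetric & constant & $e^{-2\pi}$ & $1.571$\\
\hline
\end{tabular}
\end{center}
By comparison, under the general model DLC is guaranteed only below length $0.347$. The first constant is the same for every number of states greater than two, so it also applies to amino acids and codons. When $\cM$ consists of the branches below the critical length, Kaehler's assumption of sympathy holds automatically, and his path condition is necessary as well as sufficient for the branch lengths to guarantee identifiability. For the general model with constant rates we find the exact threshold for three states, but only bounds for more.

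Section~\ref{notation} fixes notation and states the earlier results that we use. Section~\ref{identifiability} finds the thresholds for a single edge and then applies them to trees. Section~\ref{consistency} shows how to recover the labels from data, and Section~\ref{discussion} discusses what remains open.

\section{Continuous-Time Models on Trees: Definitions and Notation}\label{notation}

There are $k\geq3$ states. A {\it rate matrix} has non-negative off-diagonal entries and zero row sums. We write $L_{ij}$ for the rate matrix whose only non-zero off-diagonal entry is a one in position $(i,j)$, and $\one$ for the column vector of ones.

Let $\cG$ be the set of matrices $P=P_1$ obtained by solving
\begin{align}
\dot P_t=P_tQ_t,\qquad P_0=I,\qquad 0\leq t\leq1,\label{forward}
\end{align}
where $Q_t$ is a piecewise continuous family of rate matrices. Let $\cG_0\subseteq\cG$ consist of the matrices $\exp Q$, for which the rates are constant. The set $\cG$ is closed under multiplication, so it also describes an edge that passes through unsampled speciation events at which the process changed.

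For nucleotides we order the states as $(A,C,G,T)$, write $\bar\imath$ for the complement of $i$, and let $S$ be the permutation matrix of complementation. A matrix is {\it strand-symmetric} if it commutes with $S$. Requiring every rate matrix to be strand-symmetric gives classes $\cS\subseteq\cG$ and $\cS_0\subseteq\cG_0$.

\begin{dfn}
Let $\cE$ be one of these four classes. A matrix $P\in\cE$ is {\it ambiguous} in $\cE$ if $RP\in\cE$ for some permutation matrix $R\neq I$. The {\it threshold} $\delta(\cE)$ is the supremum of the determinants of the ambiguous matrices.
\end{dfn}

We call every permutation matrix {\it admissible} for $\cG$ and $\cG_0$, and only the eight strand-symmetric ones admissible for $\cS$ and $\cS_0$. Conjugation by an admissible permutation preserves the class. If $P\in\cE$, then $P$ is invertible, and either of $RP\in\cE$ and $PR\in\cE$ forces $R$ to be admissible. Hence
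\begin{align}
RP\in\cE\quad\text{if and only if}\quad PR\in\cE.\label{sides}
\end{align}

Fix a tree with root $r$, and direct its edges away from $r$. An {\it $\cE$-model} consists of a distribution $\pi^r$ at the root and a transition matrix $P^{uv}\in\cE$ on each edge $(u,v)$. Only the joint distribution of the states at the terminal nodes is observed. A {\it relabelling} assigns a permutation matrix $R_v$ to each node, with $R_v=I$ at terminal nodes, and makes the replacements
\begin{align*}
\pi^r\mapsto\pi^rR_r^\intercal,\qquad P^{uv}\mapsto R_uP^{uv}R_v^\intercal.
\end{align*}
It changes neither the observed distribution nor any $|\det P^{uv}|$.

We call a model {\it regular} if $\pi^r$ is positive, $0<\det P^{uv}<1$ on every edge, and the relevant one of the following holds.
\begin{enumerate}[label=(\alph*)]
\item For $\cG$ and $\cG_0$, every internal node has degree at least three.
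\item For $\cS$ and $\cS_0$, the tree is binary with a root of degree two, and the marginal distribution $\pi$ at every internal node is {\it compositionally asymmetric}, that is, the four ratios $\pi(i)/\pi(\bar\imath)$ are distinct.
\end{enumerate}

\begin{prop}[\citealp{chang1996,kaehler2017}]\label{known}
Two regular $\cE$-models on the same rooted tree with the same observed distribution are relabellings of one another.
\end{prop}

This is what the proofs of Theorem~4.1 in \citet{chang1996} and Lemma~3.1 in \citet{kaehler2017} establish before the order of the rows is considered. At each internal node they determine the marginal distribution and the transition matrices to the terminal nodes, up to a common permutation. Then $P^{uv}=P^{ua}(P^{va})^{-1}$ for any terminal node $a$ below $v$. The same papers show that the unrooted topology is identifiable in case (a), and the rooted topology in case (b), so we lose nothing by fixing the tree. We call a regular $\cE$-model {\it identifiable} if no other regular $\cE$-model on the tree has the same observed distribution.

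Finally, we need the inequality of \citet{goodman1970}:
\begin{align}
0<\det P\leq\prod_iP(i,i)\qquad\text{for all }P\in\cG.\label{goodman}
\end{align}
It holds because $\det P=\exp\int_0^1\tr Q_t\,dt$, while $P(i,i)$ is at least the probability $\exp\int_0^1Q_t(i,i)\,dt$ of never leaving $i$.

\section{Identifiability of the Hidden States}\label{identifiability}

\subsection{A Single Edge under the General Model}

Write $\varphi=(1+\sqrt5)/2$, so that $\varphi^5=5\varphi+3\approx11.09$.

\begin{thm}\label{golden}
For every $k\geq3$, $\delta(\cG)=\varphi^{-5}$, and this value is attained. If $P\in\cG$ and $\det P>\varphi^{-5}$, then
\begin{align}
\prod_iP(i,\sigma(i))<\prod_iP(i,i)\label{productrule}
\end{align}
for every even permutation $\sigma$ other than the identity.
\end{thm}

\begin{example}\label{goldenexample}
For $0<s\leq1$ let $E_{ij}(s)=\exp(-L_{ij}\log s)$. Multiplying on the left by $E_{ij}(s)$ replaces row $i$ with $s$ times row $i$ plus $1-s$ times row $j$. Take $k=3$ and $\gamma=\varphi^{-1}$, so that $\gamma+\gamma^2=1$. Then
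\begin{align*}
E_{31}(\gamma^2)E_{23}(\gamma^2)E_{12}(\gamma)&=\begin{pmatrix}\gamma&\gamma^2&0\\0&\gamma^2&\gamma\\\gamma^2&\gamma^3&\gamma^2\end{pmatrix},\\
E_{13}(\gamma^2)E_{21}(\gamma^2)E_{32}(\gamma)&=\begin{pmatrix}\gamma^2&\gamma^3&\gamma^2\\\gamma&\gamma^2&0\\0&\gamma^2&\gamma\end{pmatrix}.
\end{align*}
These matrices lie in $\cG$, have determinant $\gamma^5$, and differ by a cyclic permutation of rows. Taking direct sums with an identity matrix gives an example for every $k$.
\end{example}

\begin{remark}
If $P\in\cG$ is not DLC, then $P(j,j)\leq P(i,j)$ for some $i\neq j$, and \eqref{goodman} gives $\det P\leq P(i,i)P(i,j)\leq1/4$. The matrix $E_{23}(\frac12)E_{12}(\frac12)$ has determinant $1/4$ and is not DLC. So $1/4$ is the threshold that DLC would provide.
\end{remark}

The upper bound uses nothing about continuous time except \eqref{goodman}. We first prove an inequality for three states with some room for error, and then use that room to absorb the other states. Put $\kappa=\log(\varphi^5/8)$, and note that $0<\kappa<1/3$.

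\begin{lem}\label{three}
Let $M$ be a $3\times3$ stochastic matrix. With indices modulo three, write $a_i=M(i,i)$, $b_i=M(i,i+1)$, and $c_i=M(i,i+2)$. Suppose that $g=\prod_i\sqrt{a_ib_i}$ is positive. If $\det M\leq(1+\epsilon)g$ for some $\epsilon\geq0$, then $\log(\varphi^5g)\leq\kappa\epsilon$.
\end{lem}

\begin{proof}
As $a_i+b_i\leq1$ we have $g\leq1/8$, which settles the case $\epsilon\geq1$. Assume $\epsilon<1$, and set $u_i=c_ia_{i+1}b_{i+2}/g$. Then
\begin{align*}
\det M=a_1a_2a_3+b_1b_2b_3+c_1c_2c_3-g\sum_iu_i\geq g\Big(2-\sum_iu_i\Big),
\end{align*}
so $\sum_iu_i\geq1-\epsilon$. Let $y_i=\sqrt{b_i/a_i}$. Dividing $a_i+b_i+c_i=1$ by $\sqrt{a_ib_i}$ and multiplying over $i$ gives $-\log g=h(u)$, where
\begin{align*}
h(v)=\sum_{i=1}^3\log\left(y_i+\frac1{y_i}+v_i\frac{y_{i+1}}{y_{i+2}}\right).
\end{align*}
With the $y_i$ held fixed, $h$ is concave and increasing on the non-negative orthant, and $h(0)\geq\log8$.

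We claim that $h(e_i)\geq\log\varphi^5$ for each coordinate vector $e_i$. By cyclic symmetry take $i=3$, and put $s=y_1/y_2$. Then $(y_1+y_1^{-1})(y_2+y_2^{-1})\geq(1+s)^2/s$ and $y_3+y_3^{-1}+s\geq2+s$. The claim follows from the identity
\begin{align*}
(1+s)^2(2+s)-\varphi^5s=(s-\varphi^{-1})^2(s+2\varphi^2).
\end{align*}

Choose $v$ with $0\leq v_i\leq u_i$ and $\sum_iv_i=1-\epsilon$. It is a convex combination of $0,e_1,e_2,e_3$ with weight $\epsilon$ on $0$. Therefore
\begin{align*}
-\log g\geq h(v)\geq\epsilon\log8+(1-\epsilon)\log\varphi^5=\log\varphi^5-\kappa\epsilon.&\qedhere
\end{align*}
\end{proof}

\begin{lem}\label{many}
Let $P$ be a $k\times k$ stochastic matrix and $\sigma$ an even permutation other than the identity. If
\begin{align*}
\det P\leq\prod_iP(i,i)\quad\text{and}\quad\det P\leq\prod_iP(i,\sigma(i)),
\end{align*}
then $\det P\leq\varphi^{-5}$.
\end{lem}

\begin{proof}
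Suppose that $d=\det P>\varphi^{-5}$. Every entry in the two products is then positive. If $\sigma(i)\neq i$ then $P(i,i)P(i,\sigma(i))\leq1/4$, so if $\sigma$ moves $m$ states then $d\leq2^{-m}$. As $\varphi^5<16$ we have $m\leq3$, and we may assume that $\sigma$ is the cycle $1\to2\to3\to1$.

Form $\hat P$ by dividing row $i$ of $P$ by $P(i,1)+P(i,2)+P(i,3)$ if $i\leq3$, and by $P(i,i)$ if $i>3$. The leading $3\times3$ block $M$ of $\hat P$ is stochastic, and the remaining diagonal entries are one. Call all other entries of $\hat P$ {\it stray}. Let $\eta_i$ be the sum of the stray entries in row $i$, so that this row was multiplied by $1+\eta_i$, and put $\lambda=\sum_i\log(1+\eta_i)\geq0$.

Scaling rows multiplies the determinant and both products by the same factor $e^\lambda$. In the notation of Lemma~\ref{three}, our assumptions therefore give
\begin{align}
e^\lambda\varphi^{-5}<\det\hat P\leq\min(a_1a_2a_3,\,b_1b_2b_3)\leq g\leq\tfrac18.\label{budget}
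\end{align}
In particular $\lambda<\log(\varphi^5g)\leq\kappa$.

Expand $\det\hat P$ as a sum over permutations. The terms with no stray entry sum to $\det M$. Any other term comes from a permutation that moves some $j>3$. It has a stray entry in row $j$ and another in column $j$, so it has at least two. The entries of a row that are not stray sum to one. Hence the terms whose stray entries occupy exactly the rows in a set $U$ have total absolute value at most $\prod_{i\in U}\eta_i$. It follows that
\begin{align*}
|\det\hat P-\det M|\leq\sum_{|U|\geq2}\prod_{i\in U}\eta_i=e^\lambda-1-\sum_i\eta_i\leq e^\lambda-1-\lambda\leq\tfrac12\lambda^2e^\lambda.
\end{align*}
By \eqref{budget}, $\det M\leq(1+\epsilon)g$ with $\epsilon=\varphi^5\lambda^2/2$. Lemma~\ref{three} and $\lambda<\kappa$ now give
\begin{align*}
\lambda<\log(\varphi^5g)\leq\tfrac12\kappa\varphi^5\lambda^2\leq\tfrac12\kappa^2\varphi^5\lambda\leq\tfrac23\lambda,
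\end{align*}
where we used $\kappa<1/3$ and $\varphi^5<12$. This is impossible for $\lambda\geq0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{golden}]
Suppose that $P$ and $RP$ lie in $\cG$, with $R\neq I$. Both determinants are positive, so $R$ is even and they are equal. Applying \eqref{goodman} to both matrices gives the assumptions of Lemma~\ref{many}, so $\det P\leq\varphi^{-5}$. Example~\ref{goldenexample} attains the bound. If instead $P\in\cG$ and $\det P>\varphi^{-5}$, then \eqref{goodman} and Lemma~\ref{many} give $\prod_iP(i,\sigma(i))<\det P\leq\prod_iP(i,i)$.
\end{proof}

\subsection{A Single Edge under Strand Symmetry}

Strand symmetry leaves only one possible mistake, which is to exchange every nucleotide with its complement. That mistake needs a much longer branch.

\begin{thm}\label{strand}
We have $\delta(\cS)=4/729$ and $\delta(\cS_0)=e^{-2\pi}$, and both values are attained. In either class, a matrix $P$ whose determinant exceeds the threshold satisfies $\tr P>\tr SP$.
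\end{thm}

\begin{example}\label{varyingexample}
Write $K_{ij}=L_{ij}+L_{\bar\imath\bar\jmath}$ and $\tau=\log(3/2)$. The matrix
\begin{align*}
P=e^{K_{AC}\log2}\,e^{K_{AT}\tau/2}\,e^{K_{CT}\log3}\,e^{K_{CG}\tau/2}\,e^{K_{AC}\tau}
=\frac1{18}\begin{pmatrix}5&5&3&5\\0&5&5&8\\8&5&5&0\\5&3&5&5\end{pmatrix}
\end{align*}
lies in $\cS$ and has determinant $4/729$. If $Z$ is the admissible permutation that exchanges $C$ and $G$, then $SP=ZPZ$. So $SP\in\cS$, and $P$ is ambiguous.
\end{example}

\begin{example}\label{constantexample}
Let $B$ be the permutation matrix of the cycle $A\to C\to T\to G\to A$, so that $B^2=S$. The rate matrices $Q=\frac\pi2(B-I)$ and $Q'=\frac\pi2(B^{-1}-I)$ are strand-symmetric and commute. The matrix $Q'-Q$ vanishes where $B$ has eigenvalue $\pm1$, and acts as $\mp\pi\mathrm{i}$ where $B$ has eigenvalue $\pm\mathrm{i}$. Hence $e^{Q'}=Se^Q$, and $e^Q$ is ambiguous in $\cS_0$ with determinant $e^{-2\pi}$.
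\end{example}

\begin{proof}[Proof of Theorem~\ref{strand}]
We use the usual block decomposition of strand-symmetric matrices \citep{casanellas2005,jarvis2016}. For such a matrix $M$, define $2\times2$ matrices by
\begin{align*}
M_\pm(i,j)=M(i,j)\pm M(i,\bar\jmath),\qquad i,j\in\{A,C\}.
\end{align*}
These represent $M$ on the two eigenspaces of $S$. They respect products, $\det M=\det M_+\det M_-$, and $\tr M=\tr M_++\tr M_-$. Also $S_+=I$ and $S_-=-I$.

For $P\in\cS$ each block solves an equation of the form \eqref{forward}, so $\det P_\pm>0$. If $R$ is admissible, then $R_-$ is a signed permutation matrix and $R_+$ is its entrywise absolute value. Both have positive determinant only if $R=I$ or $R=S$. Thus $P$ can be ambiguous only through $SP$, which has the same determinant as $P$ and satisfies $(SP)_-=-P_-$. Since $\tr P-\tr SP=2\tr P_-$, and in view of the two examples, it suffices to prove that $\tr P_->0$ whenever $\det P$ exceeds the stated value.

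A strand-symmetric rate matrix has blocks
\begin{align*}
Q_+=\begin{pmatrix}-p&p\\q&-q\end{pmatrix},\qquad Q_-=\begin{pmatrix}-p-2a&p'\\q'&-q-2b\end{pmatrix},
\end{align*}
where $a=Q(A,T)\geq0$, $b=Q(C,G)\geq0$, $|p'|\leq p$, and $|q'|\leq q$.

First let $P=e^Q$ with $\det P>e^{-2\pi}$. The imaginary part $\theta$ of any eigenvalue of $Q_-$ satisfies
\begin{align}
|\theta|\leq\sqrt{|p'q'|}\leq\tfrac12(p+q)\leq-\tfrac14\tr Q<\tfrac\pi2.\label{imaginary}
\end{align}
Both eigenvalues of $P_-$ therefore have positive real part, and $\tr P_->0$.

Now let the rates depend on time. Integrating over $[0,1]$, put
\begin{align*}
x=e^{-\int p},\qquad y=e^{-\int q},\qquad\xi=e^{-2\int a},\qquad\zeta=e^{-2\int b}.
\end{align*}
Then $\det P_+=xy$ and $\det P=x^2y^2\xi\zeta$. As $P_+$ is a $2\times2$ stochastic matrix, $\tr P_+=1+xy$.

Expand the solution of \eqref{forward} for each block about its diagonal part. This expresses each diagonal entry as a series of integrals over the times at which the index switches between $A$ and $C$. The terms with no switch contribute $x+y$ to $\tr P_+$ and $x\xi+y\zeta$ to $\tr P_-$. Every other term of $\tr P_-$ is bounded in absolute value by the corresponding term of $\tr P_+$, because $|p'|\leq p$, $|q'|\leq q$, and $a,b\geq0$. Those terms of $\tr P_+$ sum to $1+xy-x-y$. With $z=\sqrt{xy}\in(0,1]$ we obtain
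\begin{align*}
\tr P_-\geq x\xi+y\zeta-(1-x)(1-y)\geq\frac{2\sqrt{\det P}}z-(1-z)^2.
\end{align*}
The maximum of $z(1-z)^2$ on $[0,1]$ is $4/27$. So $\tr P_->0$ whenever $\sqrt{\det P}>2/27$.
\end{proof}

\subsection{Short Edges Determine the Model}

Let $\cE$ be $\cG$, $\cS$, or $\cS_0$. Call an edge {\it short} if its determinant exceeds $\delta(\cE)$. By Proposition~\ref{known} the observed distribution determines which edges are short, whether or not it determines the labels.

\begin{thm}\label{tree}
Fix a rooted tree of the shape required for regularity, and a number $d_{uv}\in(0,1)$ for each edge. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item Every regular $\cE$-model with $\det P^{uv}=d_{uv}$ on all edges is identifiable.
\item Every internal node is joined to a terminal node by a path of short edges.
\end{enumerate}
The edges of the path in (ii) may be traversed in either direction.
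\end{thm}

\begin{remark}
The set $\cM=\{P\in\cE:\det P>\delta(\cE)\}$ is reconstructible from rows. Every $P\in\cE$ is sympathetic to it, since $RP\in\cM$ with $R\neq I$ would make $P$ ambiguous with too large a determinant. So assumption (F) of \citet[Theorem~3.1]{kaehler2017} holds automatically, and his assumption (E) takes the form (ii). The same is not true of DLC. If $B$ is the permutation matrix of a cycle on three states, then $\exp\big(\frac{4\pi}{3\sqrt3}(B-I)\big)$ equals $B$ times a Jukes--Cantor matrix, so DLC selects the wrong row order.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{tree}]
Assume (ii), and take two regular $\cE$-models with the same observed distribution, the first having the given determinants. By Proposition~\ref{known} the second is a relabelling of the first. Suppose that a short edge with matrix $P$ joins $u$ to a node $v$ with $R_v=I$. The relabelled matrix is $R_uP$ or $PR_u^\intercal$, according to the direction of the edge, and it lies in $\cE$. As $P$ is not ambiguous, \eqref{sides} gives $R_u=I$. Working inwards from the terminal nodes shows that the relabelling is trivial.

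Now suppose that (ii) fails. The forest of short edges then has a component $N$ that contains no terminal node. At least one edge has exactly one end in $N$, and no such edge is short. Take the pair $P,RP\in\cE$ of determinant $\delta(\cE)$ from Example~\ref{goldenexample}, \ref{varyingexample}, or \ref{constantexample}.

Let $W_t=\exp\big(t(\one\one^\intercal/k-I)\big)$ for $t\geq0$. These Jukes--Cantor matrices lie in $\cE$, commute with all permutations, and have every determinant in $(0,1]$. Both $PW_t$ and $RPW_t$ lie in $\cE$. For $\cG$ and $\cS$ this is closure under multiplication. For $\cS_0$ it holds because the rate matrix of $W_t$ commutes with those in Example~\ref{constantexample}. By \eqref{sides}, $PW_tR\in\cE$ too.

Place $PW_t$ on each edge that leaves $N$, $PW_tR$ on an edge that enters $N$, and $W_t$ on every other edge, choosing $t$ on each edge to give the required determinant. Choose a positive root distribution. In the strand-symmetric cases choose it generically: the marginal at each node is an invertible linear function of $\pi^r$, so compositional asymmetry fails only on a proper algebraic subset. The model is regular.

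Relabel every node of $N$ by $R$. Edges that leave $N$ now carry $RPW_t$, an edge that enters $N$ carries $PW_t$, and the others are unchanged. This is a different regular $\cE$-model with the same observed distribution, so (i) fails.
\end{proof}

\begin{remark}
The failure is not confined to a set of measure zero. For any $t>0$, the construction survives perturbation of the edge matrices. In $\cG$ and $\cS$, this is because $W_t$ is an interior point of the class. In $\cS_0$, the rate matrices of $PW_t$ and $RPW_t$ have positive off-diagonal entries, and their eigenvalues have imaginary parts in $[-\pi/2,\pi/2]$, so the exponential is a local diffeomorphism at both. Open sets of non-identifiable models therefore occur arbitrarily close to the threshold.
\end{remark}

\begin{remark}
For $\cG$ the criterion can be freed from the root. The time reversal of a chain with positive marginals is again a continuous-time chain with time-dependent rates \citep[cf.][]{sumner2006}, so $P^{vu}\in\cG$ as well. In the first half of the proof we may then use whichever of $P^{uv}$ and $P^{vu}$ has the larger determinant. In particular, an edge passes on its labels if the paralinear distance $-\log\det(P^{uv}P^{vu})$ of \citet{lake1994} is less than $10\log\varphi$. This is also sharp. All matrices in the second half of the proof are doubly stochastic, so the two determinants agree when $\pi^r$ is uniform.
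\end{remark}

The continuous-time theorem of \citet[Theorem~3.2]{kaehler2017} assumes reconstructibility, sympathy, and uniqueness of the rate matrix on each edge. One inequality can replace all three.

\begin{cor}\label{rates}
A regular $\cS_0$-model with $-\tr Q^{uv}<2\pi$ on every edge is identifiable, and so are its rate matrices. The constant $2\pi$ cannot be increased, even for two taxa.
\end{cor}

\begin{proof}
Theorem~\ref{tree} gives the transition matrices and the sharpness. Every strand-symmetric rate matrix $Q$ with $e^Q=P^{uv}$ has trace $\log\det P^{uv}>-2\pi$. The eigenvalues of $Q_+$ are real and those of $Q_-$ satisfy \eqref{imaginary}, so $Q$ is the principal logarithm of $P^{uv}$.
\end{proof}

\subsection{General Models with Constant Rates}

Theorem~\ref{golden} already applies to $\cG_0$. For small $k$ we can do better by measuring how far a constant rate matrix can rotate the space on which it acts.

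\begin{prop}\label{constant}
For every $k\geq3$,
\begin{align*}
e^{-2\pi/\sqrt3}\leq\delta(\cG_0)\leq\min\left\{\varphi^{-5},\ \exp\left(-\frac{2\pi}3\sqrt{\frac k{k-2}}\right)\right\}.
\end{align*}
In particular, $\delta(\cG_0)=e^{-2\pi/\sqrt3}$ for three states.
\end{prop}

The implication from (ii) to (i) in Theorem~\ref{tree} holds for $\cG_0$, with the same proof, if short is defined by this upper bound. In the following lemma $\|\cdot\|$ is the Euclidean operator norm.

\begin{lem}\label{polar}
Let $X$ be a real square matrix with skew-symmetric part $K=(X-X^\intercal)/2$. The orthogonal factor in the polar decomposition of $e^X$ turns every unit vector through an angle of at most $\|K\|$.
\end{lem}

\begin{proof}
Write $e^{tX}=U_tH_t$ with $U_t$ orthogonal and $H_t$ positive definite. Both factors are smooth in $t$ and $U_0=I$, so it suffices to show that $\|\dot U_t\|\leq\|K\|$.

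Fix $t$ and take a singular value decomposition $e^{tX}=VDW^\intercal$ with $D=\diag(s_i)$. Then $U_t=VW^\intercal$ and $H_t=WDW^\intercal$. Put $\Omega=V^\intercal\dot U_tW$, which is skew-symmetric, and $Y=V^\intercal(\frac d{dt}e^{tX})W$. As $Y=\Omega D+W^\intercal\dot H_tW$ and the last term is symmetric,
\begin{align*}
Y(i,j)-Y(j,i)=(s_i+s_j)\Omega(i,j).
\end{align*}
As $X$ commutes with $e^{tX}$, we also have $V^\intercal XV=YD^{-1}$ and $W^\intercal XW=D^{-1}Y$. Adding these and taking skew-symmetric parts gives
\begin{align*}
\Omega(i,j)=\frac{4s_is_j}{(s_i+s_j)^2}\cdot\frac{(V^\intercal KV+W^\intercal KW)(i,j)}2.
\end{align*}
The matrix with entries $4s_is_j/(s_i+s_j)^2=4s_is_j\int_0^\infty we^{-ws_i}e^{-ws_j}\,dw$ is positive semidefinite with unit diagonal. By Schur's inequality, entrywise multiplication by such a matrix does not increase the operator norm \citep[Section~5.5]{horn1991}. Hence $\|\dot U_t\|=\|\Omega\|\leq\|K\|$.
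\end{proof}

\begin{proof}[Proof of Proposition~\ref{constant}]
For the lower bound we use a pair of opposite cycles, as in \citet{speakman1967}. Let $B$ be the permutation matrix of a cycle on three of the states, and let $t=2\pi/(3\sqrt3)$. On each eigenspace of $B$ one checks that $\exp(t(B-B^{-1}))=B$. So $e^{t(B-I)}=Be^{t(B^{-1}-I)}$, and both sides have determinant $e^{-3t}=e^{-2\pi/\sqrt3}$.

For the upper bound suppose that $e^{Q'}=Re^Q$ with $R\neq I$. Both rate matrices have the same trace, say $-\ell$. Let $\Pi$ be the orthogonal projection onto $\one^\perp$, and let $X$ and $X'$ be the restrictions of $\Pi Q$ and $\Pi Q'$ to $\one^\perp$. As $Q\one=Q'\one=0$ and $R$ commutes with $\Pi$, we have $e^{X'}=Re^X$ on $\one^\perp$. The orthogonal polar factors therefore satisfy $U'=RU$.

Now $\Pi L_{ij}=vw^\intercal$ with $v=\Pi e_i$ and $w=e_j-e_i$. Its skew-symmetric part has norm
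\begin{align*}
\tfrac12\sqrt{|v|^2|w|^2-(v^\intercal w)^2}=\tfrac12\sqrt{1-2/k}.
\end{align*}
Each of $Q$ and $Q'$ is a non-negative combination of the $L_{ij}$ with total weight $\ell$. By Lemma~\ref{polar}, $R=U'U^{-1}$ turns each unit vector of $\one^\perp$ through at most $\ell\sqrt{1-2/k}$. But $R$ has a cycle of some length $m\geq2$, so it turns some unit vector of $\one^\perp$ through $2\pi\lfloor m/2\rfloor/m\geq2\pi/3$. This gives the second upper bound, and the first is Theorem~\ref{golden}.
\end{proof}

\section{Labelling from Data: Consistency of a Greedy Procedure}\label{consistency}

Methods that fit a discrete-time model return the internal states in an arbitrary order \citep{mossel2006,kedzierska2012}. Theorems \ref{golden} and \ref{strand} tell us how to correct that order without computing a matrix logarithm or testing for embeddability.

For $\cE=\cG$, define the {\it score} of a matrix $M$ to be $\prod_iM(i,i)$ if $\det M>0$. For $\cE=\cS$ or $\cS_0$, define the score of a strand-symmetric $M$ to be $\tr M$ if $\det M_+$ and $\det M_-$ are both positive. In all other cases the score is $-\infty$. Given a fitted model, declare the terminal nodes {\it settled}, and repeat the following steps until every node is settled.
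\begin{enumerate}
\item Among the edges with exactly one settled end, choose one whose matrix has the largest absolute determinant.
\item Relabel its other end by an admissible permutation that maximises the score of that matrix, and declare this end settled.
\end{enumerate}
The procedure does not need to know the threshold.

\begin{thm}\label{greedy}
Let $\cE$ be $\cG$, $\cS$, or $\cS_0$, and let $\theta$ be a regular $\cE$-model that satisfies condition (ii) of Theorem~\ref{tree}. Let $\hat\theta_n$ be discrete-time models on the same tree, estimated from $n$ alignment columns, with strand-symmetric matrices if $\cE$ is $\cS$ or $\cS_0$. Suppose that some relabellings of the $\hat\theta_n$ by admissible permutations converge almost surely to $\theta$. Then the output of the procedure applied to $\hat\theta_n$ converges almost surely to $\theta$.
\end{thm}

\begin{proof}
Let $\tilde\theta_n\to\theta$ be the relabelled estimates. Let $P$ be the true matrix on a short edge, and let $R\neq I$ be admissible. The matrices $RP$ and $PR$ are conjugate by $R$, so they have the same score. This score is less than that of $P$, by \eqref{productrule} in the general case and by Theorem~\ref{strand} and the first part of its proof otherwise.

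The score is continuous at invertible matrices, as a function into $[-\infty,\infty)$. Almost surely, then, for all large $n$ the same strict inequalities hold for the matrices of $\tilde\theta_n$ on the short edges. Also, for large $n$, every short edge has a larger estimated absolute determinant than every edge that is not short.

While any node is unsettled, its path of short edges to a terminal node contains an edge with exactly one settled end. So the edge chosen in the first step is short. By induction its settled end is labelled as in $\tilde\theta_n$, and the unique maximiser in the second step labels its other end as in $\tilde\theta_n$. The output is therefore $\tilde\theta_n$.
\end{proof}

\section{Discussion}\label{discussion}

The thresholds turn an assumption about unobserved transition matrices into a condition on branch lengths, and those lengths can be estimated before any labels are chosen. If every internal node reaches a tip through short branches, then the remaining branches may be as long as we like. If not, there are models with those lengths under which a whole group of ancestors can be reconstructed in two ways. Under strand symmetry the two reconstructions are complementary sequences. They agree about GC content and disagree about the sign of every compositional skew.

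The thresholds describe the worst case. The extreme examples drive substitutions around a cycle, and a long branch that does not do so may well be unambiguous. The examples also show that variation of the rates within a branch matters. It lowers the critical length from $1.571$ to $1.301$ under strand symmetry, and it strictly lowers it under the general model for nucleotides, by Proposition~\ref{constant}.

We have not found the exact threshold for the general model with constant rates and more than three states. For nucleotides, Proposition~\ref{constant} places the critical length between $\pi\sqrt2/6\approx0.740$ and $\pi/(2\sqrt3)\approx0.907$. We expect the upper value to be correct, since additional states do not help when the rates may vary, but we have no proof. It would also be useful to know how many alignment columns the procedure of Section~\ref{consistency} needs near the threshold, and how the thresholds change when rates vary among columns.

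\end{document}
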